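# The Exact Detection Boundary for Conditional Independence Testing with High-Dimensional Conditioning Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest-neighbor tests of conditional independence (CI) are often aimed at high-dimensional conditioning variables. Their guarantees need close neighbors, which generally appear only when the sample size is exponential in the dimension $d$. This article determines what can be tested with far fewer samples. We assume that the Fisher information of $X\mid Z=z$ with respect to $z$ is at most $\beta$, and that $Z$ has an unknown strongly log-concave density. We assume no sparsity and nothing about $Y$. We construct a polynomial-time test that has finite-sample level $\alpha$ for any regression learners plugged into it. With $n=d^{\gamma}$ samples, $2\gamma$ not an integer, it detects every nondegenerate alternative on which the learners are consistent, at any rate, and whose nonparametric partial $R^2$ exceeds $\beta/(\beta+\lceil2\gamma\rceil)$. Below this value no valid test has nontrivial power, even against a Gaussian pair independent of $Z$. The test uses the square root of the number of samples required by polynomial regression. It rests on a Poincaré inequality with a cumulant correction, and on an estimator of that correction which needs no knowledge of the law of $Z$.

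## 1 Introduction

Given i.i.d. observations of $(X,Y,Z)$ with $Z\in\mathbb R^d$, the CI testing problem is

$$H_0: X\perp\!\!\!\perp Y\mid Z\qquad\text{versus}\qquad H_1: X\not\perp\!\!\!\perp Y\mid Z .$$

For continuous $Z$, no valid test has power unless the null is restricted [2]. Li et al. [1] restrict it through a bound $\beta$ on the largest eigenvalue of a Fisher-type information matrix of $p(x\mid z)$. They combine a machine-learning statistic with nearest-neighbor sampling, with the aim of obtaining validity and power when $d$ is large and $n$ is moderate. Their theory treats fixed $d$ and controls the sampling error by the distance from $Z$ to its neighbors. For standard Gaussian $Z$ and $\log n=o(d)$, that distance is about $\sqrt{2d}$. The bound $\beta$, however, does not involve $d$. This raises the question of what it allows one to test in high dimension.

We answer this question for strongly log-concave $Z$. Dependence is measured by the fraction of the residual variance of a bounded feature $\phi(X)$, given $Z$, that $Y$ explains. Put

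$$r_k=\frac{\beta}{\beta+k},\qquad k=0,1,2,\dots$$

When this fraction lies strictly between $r_{k+1}$ and $r_k$, order $d^{k/2}$ samples suffice, in addition to those needed to fit the regression functions *of the alternative* to constant accuracy. Order $d^{k/2}$ samples are also necessary, already for a bivariate normal alternative. Nothing has to be learned accurately under the null. The detection boundary is therefore an explicit staircase function of $\log n/\log d$. We also show that some shape assumption on $Z$ is needed, and that conditional mutual information (CMI) has no finite detection boundary in this model.

## 2 Related Work

### 2.1 CI testing

Minimax rates under smoothness are studied in fixed dimension in [3]. Local permutation tests [4, 5], like local sampling [1], compare observations with nearby values of $Z$. Model-X tests [6, 7] work in any dimension, but require $p(x\mid z)$ to be known or very accurately estimated. Regression-based tests [2, 8] require fast convergence of the learners under the null. Our null contains regression functions that cannot be learned consistently from polynomially many samples. Our measure of dependence is a normalized form of the variable importance of [9].

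### 2.2 Polynomial approximation in high dimension

Bizeul and Klartag [10] learn Lipschitz functions by low-degree polynomials and prove entropy lower bounds for this problem. Bizeul [11] proves that degree-$k$ polynomials approximate at the Gaussian rate under every strongly log-concave law. A test built on these results would fit order $d^k$ coefficients, the square of our sample size. Theorem 2 below extends that approximation inequality by allowing nonzero low-order cumulants, at an explicit price that can be estimated. Its proof uses Appell coefficients and curl-free tensor fields, tools from the recent proofs of the Kannan–Lovász–Simonovits conjecture [12, 13], in particular that of Balasubramanian and Kasiviswanathan [12].

Staircase behavior at polynomial sample sizes is known for kernel regression [14]. Square-root savings are familiar from signal detection [15] and from estimating explained variance, where an unknown design can destroy them [16]. That checking a predictor can cost less than learning one is the theme of [17].

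## 3 Cumulant-Corrected CI Testing

The variables $X$ and $Y$ take values in arbitrary standard Borel spaces, and $\mu$ is the law of $Z$. Fix a measurable feature $\phi$ with values in $[-1,1]$ and put

$$W=\phi(X),\qquad f(Z)=E[W\mid Z],\qquad f_1(Y,Z)=E[W\mid Y,Z],$$

$$\sigma^2=E(W-f)^2,\qquad \sigma_1^2=E(W-f_1)^2,\qquad R_\phi=1-\sigma_1^2/\sigma^2 ,$$

with $R_\phi=0$ if $\sigma=0$. Then $H_0$ holds if and only if $R_\phi=0$ for every $\phi$.

A training sample is used to fit predictors $g(z)$ and $h(y,z)$ of $W$, with values in $[-1,1]$, by any method. It may also be used to choose $\phi$. We condition on this sample and run the test on $n$ further observations.

That $h$ predicts better than $g$ is not evidence against $H_0$, because $g$ may be poor. We need a lower bound on $\sigma^2$ that holds for every $g$. It will come from the cumulants of the residual $W-g(Z)$.

### 3.1 Estimator of the cumulant penalty

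We write $|\cdot|$ for the Euclidean norm of the entries of a vector or tensor. For $u\in L^2(\mu)$, define symmetric tensors $c_j(u)$ by the Taylor expansion

$$\frac{E[u(Z)e^{\theta\cdot Z}]}{M(\theta)}=\sum_{j\ge0}\langle c_j(u),\theta^{\otimes j}\rangle,\qquad M(\theta)=Ee^{\theta\cdot Z}.$$

Thus $j!\,c_j(u)$ is the joint cumulant of $u(Z)$ with $j$ copies of $Z$. The penalty of order $k$ is

$$K_k(u)=\sum_{j=1}^k\frac{k!}{(k-j)!}\,|c_j(u)|^2 .$$

Let $\mathcal S_k$ be the algebra of power series in $\theta$, with all terms of degree above $k$ discarded. Its dimension is $D_k=\binom{d+k}{k}$. Let $e_j(t_1,\dots,t_k)$ be the average of $\prod_{l\in S}t_l$ over the subsets $S$ of size $j$, with $e_0=1$. Algorithm 1 handles the unknown denominator through the series $1/M=\sum_j(1-M)^j$, in the spirit of higher-order bias correction [18].

**Algorithm 1** Estimator of $K_k(f-g)$

**Input:** An integer $k\ge0$ and the pairs $(\xi_i,Z_i)_{i\le n}$, where $\xi_i=W_i-g(Z_i)$.

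1. Form $2(k+1)$ disjoint blocks of size $b=\lfloor n/(2k+2)\rfloor$.
2. Let $\widehat N\in\mathcal S_k$ be the average of $\xi_ie^{\theta\cdot Z_i}$ over the first block. Let $\widehat M_1,\dots,\widehat M_k\in\mathcal S_k$ be the averages of $e^{\theta\cdot Z_i}$ over the next $k$ blocks.
3. Compute $\widehat c=\widehat N\sum_{j=0}^ke_j(1-\widehat M_1,\dots,1-\widehat M_k)$ in $\mathcal S_k$. Denote its symmetric tensor coefficients by $\widehat c_j$.
4. Compute $\widehat c\,'$ in the same way from the other $k+1$ blocks.
5. **Return** $\widehat K_k=\sum_{j=1}^k\frac{k!}{(k-j)!}\langle\widehat c_j,\widehat c\,'_j\rangle$.

### 3.2 The proposed CI testing procedure

Call $k\ge0$ *admissible* if $8(k+1)^2\le n$ and $D_k\le n^2$. Put

$$\alpha_k=\frac{\alpha}{(k+1)(k+2)},\qquad s_k=\frac{(40+2\beta)(k+1)!}{\sqrt n}+\frac{144\,(k+2)!\sqrt{D_k}}{n}.$$

**Algorithm 2** Cumulant-corrected CI test

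**Input:** The $n$ test observations, the functions $\phi,g,h$, the bound $\beta$ and the level $\alpha$.

1. For each admissible $k$, with $\widehat{\operatorname{Var}}$ the unbiased sample variance, compute
$$\widehat\Delta_k=\widehat{\operatorname{Var}}\,W-\widehat{\operatorname{Var}}\,g(Z)-\widehat K_k-\Big(1+\frac{\beta}{k+1}\Big)\frac1n\sum_{i=1}^n\{W_i-h(Y_i,Z_i)\}^2 .$$
2. **Reject** $H_0$ if $\widehat\Delta_k>s_k/\sqrt{\alpha_k}$ for some admissible $k$.

Since $D_k\le n^2$, and the $e_j$ can be computed recursively, the number of arithmetic operations is polynomial in $n$ and $d$.

## 4 Theoretical Results

All proofs are in the Supplementary Materials. Fix $\beta>0$ and $\alpha\in(0,1)$.

**Assumption 1 (Fisher information of $p(x\mid z)$).** There is a version $(P_z)_{z\in\mathbb R^d}$ of the law of $X$ given $Z=z$ such that

$$\int\big(\sqrt{dP_z}-\sqrt{dP_{z'}}\big)^2\le\frac\beta4|z-z'|^2\qquad\text{for all }z,z'.$$

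For regular families this says that the Fisher information matrix is at most $\beta I$, which is the case $a=z$ of Assumption 1 in [1]. It imposes no moment condition on $X$.

**Assumption 2 (Strong log-concavity of $p(z)$).** The law $\mu$ has a density $e^{-V}$, where $V(z)-|z|^2/2$ is convex with values in $(-\infty,\infty]$.

The function $V$ is unknown. Examples include Gaussian laws with covariance at most $I$ and their restrictions to convex sets. If $V$ is $\lambda$-strongly convex, rescaling $Z$ replaces $\beta$ by $\beta/\lambda$.

A test is *valid* if it rejects with probability at most $\alpha$ under every law satisfying $H_0$ and Assumptions 1 and 2.

**Lemma 1.** *Under Assumptions 1 and 2, $f$ is Lipschitz and $E|\nabla f(Z)|^2\le\beta\sigma^2$.*

The next inequality is the basis of the test.

**Theorem 2.** *Under Assumption 2, for every $k\ge0$, every $u\in L^2(\mu)$ and every Lipschitz function $F$,*

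$$\operatorname{Cov}_\mu(u,F)^2\le\frac{\operatorname{Var}_\mu u+K_k(u)}{k+1}\;E|\nabla F(Z)|^2. \tag{1}$$

*Moreover,*

$$\sum_{j\ge0}|c_j(u)|^2\le Eu(Z)^2. \tag{2}$$

For $k=0$, (1) is the Poincaré inequality. If $u$ is the residual of $F$ after projection on the polynomials of degree at most $k$, then $K_k(u)=0$ and (1) gives the approximation inequality of [11]. The advantage of (1) is that it requires no projection. It requires only the scalar $K_k(u)$, which can be estimated long before the tensors $c_j(u)$ can.

**Lemma 3.** *Under Assumption 2, for every admissible $k$, we have $E\widehat K_k=K_k(f-g)$ and $\operatorname{Var}\widehat\Delta_k\le s_k^2$.*

**Theorem 4 (Type I error).** *Algorithm 2 is valid for all $n$ and $d$ and all choices of $\phi$, $g$ and $h$.*

For the power, let $\epsilon_0=\|g-f\|_{L^2}$ and $\epsilon_1=\|h-f_1\|_{L^2}$.

**Theorem 5 (Power).** *Let Assumption 2 hold, let $k$ be admissible, and let $\alpha'\in(0,1)$. Suppose that $\Gamma=\sigma^2(R_\phi-r_{k+1})>0$ and*

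$$2\epsilon_0+k!\,\epsilon_0^2+(1+\beta)\epsilon_1^2\le\frac\Gamma2,\qquad s_k\Big(\frac1{\sqrt{\alpha_k}}+\frac1{\sqrt{\alpha'}}\Big)\le\frac\Gamma2. \tag{3}$$

*Then Algorithm 2 rejects with probability at least $1-\alpha'$. Admissibility and the second condition in (3) hold once $n\ge C(\Gamma^{-2}+\Gamma^{-1}d^{k/2})$, where $C$ depends only on $k,\beta,\alpha,\alpha'$.*

For the converse, let $P_{\rho,q}$ be the following law. The vector $Z\sim N(0,I_d)$ is independent of $(X,Y)\in\mathbb R^q\times\mathbb R^q$. The $q$ coordinate pairs of $(X,Y)$ are independent standard bivariate normals with correlation $\rho$.

**Theorem 6 (Lower bound).** *Let $\eta\in(0,1)$, $1\le k\le d^{1/10}$ and $\rho^2\le(1-\eta)r_k$. Every valid test based on $n$ observations has power at most*

$$\alpha+Cn\,(k/d)^{k/2}$$

*against $P_{\rho,q}$, where $C$ depends only on $q$ and $\eta$. This holds even if validity is required only when $Z\sim N(0,I_d)$.*

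Now let $d\to\infty$, with $n$ training and $n$ test observations, and put $\gamma=\log n/\log d$. For a given feature $\phi$ and given learners, call a sequence of laws *learnable* if Assumption 2 holds, $\sigma^2$ is bounded away from zero, and $\epsilon_0+\epsilon_1\to0$ in probability.

**Theorem 7 (Exact boundary).** *Consider either of the following regimes.*

*(a) $\gamma\to\gamma_0\in(0,\infty)$, where $2\gamma_0$ is not an integer. Put $r^*=\beta/(\beta+\lceil2\gamma_0\rceil)$.*

*(b) $\gamma\to\infty$ and $\gamma=d^{o(1)}$. Put $r^*=\beta\log d/(2\log n)$, and require of learnable sequences that $\epsilon_0+\epsilon_1=O_P(n^{-a})$ for some $a>0$.*

*Fix $\eta\in(0,1)$ and $q\ge1$. The power of Algorithm 2 tends to one against every learnable sequence with $R_\phi\ge(1+\eta)r^*$. Every valid test has power at most $\alpha+o(1)$ against $P_{\rho,q}$ when $\rho^2\le(1-\eta)r^*$.*

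*Finally, fix $k\ge1$, $\rho^2\in(r_{k+1},r_k)$ and $\alpha'\in(0,1-\alpha)$. The smallest sample size at which a valid test has power $1-\alpha'$ against $P_{\rho,q}$ is of exact order $d^{k/2}$.*

The two sides of Theorem 7 match. Under $P_{\rho,q}$, let $\phi_t(x)$ be $x_1/t$ clipped to $[-1,1]$. Then $f=0$ and $f_1$ is a smooth function of one coordinate, so these laws are learnable. Writing $X^{(1)},Y^{(1)}$ for the first coordinates,

$$R_{\phi_t}\ge\operatorname{Corr}(\phi_t(X),Y^{(1)})^2=\rho^2\operatorname{Corr}(\phi_t(X),X^{(1)})^2, \tag{4}$$

and the last correlation tends to one as $t\to\infty$.

**Remark 1.** The CMI of $P_{\rho,q}$ is $-\frac q2\log(1-\rho^2)$, which is arbitrarily large for large fixed $q$. Hence no fixed amount of CMI guarantees detection at a given polynomial sample size.

**Remark 2.** For fixed $d$ and Euclidean $X,Y$, the method is consistent against every alternative satisfying Assumption 2. Enumerate the indicators $\phi_l$ of rational orthants, run Algorithm 2 with $\phi_l$ at level $2^{-l}\alpha$ for $1\le l\le n$, and use universally consistent learners. Under $H_1$, $R_{\phi_l}>r_{k+1}$ for some $l$ and $k$, so Theorem 5 applies.

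Smoothness of $p(z)$ cannot take the place of Assumption 2.

**Proposition 8.** *Suppose that a test has level $\alpha$ under every null satisfying Assumption 1 in which $Z$ is a finite mixture of translates of $N(0,I_d/2)$. For every $|\rho|<1$, its power against $P_{\rho,1}$ is at most $\alpha+Cn^2e^{-cd}$, where $c,C>0$ depend only on $\beta$ and $\rho$.*

The Hessians of these mixture densities are bounded by a constant depending only on $d$, as Assumption 2 of [1] requires.

## 5 Conclusion

Under a Fisher information bound and an unknown strongly log-concave design, CI testing has polynomial sample complexity in the dimension. We have determined the exponent and the detection boundary exactly. Three limitations remain. The power guarantee concerns alternatives whose two regression functions can be learned. Designs that are only log-concave, such as the Laplace law, are not covered. The constants in $s_k$ are conservative, and we make no claim about performance at small sample sizes.

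# Supplementary Materials

## A Theoretical results

### A.1 Proof of Lemma 1

*Proof.* Factor $dP_z-dP_{z'}$ as a difference of squares. For any constant $t$, the Cauchy–Schwarz inequality gives

$$|f(z)-f(z')|\le\frac{\sqrt\beta}{2}|z-z'|\,\big(\|\phi-t\|_{L^2(P_z)}+\|\phi-t\|_{L^2(P_{z'})}\big).$$

With $t=0$, this shows that $f$ is Lipschitz, and hence differentiable almost everywhere. Now take $t=f(z)$ and let $z'\to z$. Since $P_{z'}\to P_z$ in total variation, we obtain $|\nabla f(z)|^2\le\beta\operatorname{Var}(W\mid Z=z)$. Integrating over $z$ finishes the proof. ∎

### A.2 Proof of Theorem 2

We use two published results.

* **Brascamp–Lieb [19].** Under Assumption 2, $\operatorname{Var}_\mu F\le\int|\nabla F|^2d\mu$ for locally Sobolev $F$. Assumption 2 also holds for $(Z+\sqrt tG)/\sqrt{1+t}$, where $G$ is an independent standard Gaussian vector.
* **Chernoff [20].** Consider a formally symmetric first-order differential system on $\mathbb R^d$ with smooth coefficients and constant principal coefficients. All its powers are essentially self-adjoint on $C_c^\infty$. Conjugation by $e^{-V/2}$ gives the same statement in $L^2(\mu)$ when $V$ is smooth.

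Until the last step, assume that $V$ is smooth on $\mathbb R^d$, so that $\nabla^2V\succeq I$. In this subsection, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$, and a dot denotes the pointwise inner product of tensors. The gradient adds a first index, and $\operatorname{Sym}$ averages over all permutations of the indices.

Let $\delta_a=-\partial_a+\partial_aV$ be the formal adjoint of $\partial_a$. For a tensor field $T$ and a string of indices $\mathbf i$, put

$$(\delta T)_{\mathbf i}=\sum_a\delta_aT_{a\mathbf i},\qquad (BT)_{a\mathbf i}=\sum_b(\nabla^2V-I)_{ab}T_{b\mathbf i}.$$

The operator $B$ is positive semidefinite. Since $\partial_b\delta_a-\delta_a\partial_b=\partial_a\partial_bV$, every $T\in C_c^\infty$ satisfies the Bochner identity

$$\|\delta T\|^2=\int\sum_{a,b,\mathbf i}\partial_aT_{b\mathbf i}\,\partial_bT_{a\mathbf i}\,d\mu+\|T\|^2+\langle BT,T\rangle. \tag{5}$$

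Let $\mathcal H_r$ be the space of square-integrable symmetric fields of order $r$ whose distributional gradient is symmetric. It is closed and contains the constant symmetric tensors, and $\mathcal H_0=L^2(\mu)$. Let $\Pi_r$ be the orthogonal projection onto $\mathcal H_r$. Orthogonal complements are taken among symmetric fields.

The following rank-independent estimate is of the type used in [12]. We claim no novelty for it and include a proof for completeness.

**Lemma 9.** *If $U=\nabla^{r+1}\psi$ with $\psi\in C_c^\infty$, then $\|\Pi_r\delta U\|^2\ge\|\nabla U\|^2+\|U\|^2$.*

*Proof.* By (5), $\|\delta U\|^2=\|\nabla U\|^2+\|U\|^2+\langle BU,U\rangle$. It therefore suffices to prove

$$\|(1-\Pi_r)\delta U\|^2\le\langle BU,U\rangle. \tag{6}$$

This is trivial for $r=0$, so let $r\ge1$. For a symmetric field $S$ of order $r$, put $\mathcal CS=\nabla S-\operatorname{Sym}\nabla S$. The distributional kernel of $\mathcal C$ is $\mathcal H_r$. For $S\in C_c^\infty$, the field $w=\mathcal CS$ is symmetric in its last $r$ indices and pointwise orthogonal to all symmetric tensors. Hence $\delta w=\mathcal C^*\mathcal CS$, and this field lies in $\mathcal H_r^\perp$.

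*Step 1: the fields $\delta w$ are dense in $\mathcal H_r^\perp$.* Apply Chernoff's theorem to the square of the system $(S,v)\mapsto(\mathcal C^*v,\mathcal CS)$. It shows that $\mathcal C^*\mathcal C$ is essentially self-adjoint on $C_c^\infty$. A symmetric field $T$ orthogonal to every $\delta w$ therefore lies in the kernel of the closure of $\mathcal C^*\mathcal C$. Thus there are $S_l\in C_c^\infty$ with $S_l\to T$ and $\mathcal C^*\mathcal CS_l\to0$. Then $\|\mathcal CS_l\|^2=\langle S_l,\mathcal C^*\mathcal CS_l\rangle\to0$, and so $T\in\mathcal H_r$.

*Step 2: $\|\delta w\|^2\ge\langle Bw,w\rangle$.* Let $\tau$ exchange the first two indices. By (5), it suffices to show that $\nabla w\cdot\tau\nabla w\ge0$ pointwise. Put $G=\nabla^2S-\operatorname{Sym}\nabla^2S$, and let $A$ be the symmetrization of $G$ in its last $r+1$ indices. Then

$$\nabla w=G-A,\qquad\tau G=G,\qquad G\cdot A=|A|^2,\qquad\operatorname{Sym}A=0.$$

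Because $A$ is symmetric in its last $r+1$ indices,

$$0=(r+2)\,A\cdot\operatorname{Sym}A=|A|^2+(r+1)\,A\cdot\tau A.$$

With $t=1/(r+1)$, this gives $A\cdot\tau A=-t|A|^2$. Consequently

$$|A|^2=G\cdot\frac{A+\tau A}{2}\le|G|\,|A|\sqrt{\frac{1-t}{2}} .$$

Since $(2+t)(1-t)\le2$, we conclude that $\nabla w\cdot\tau\nabla w=|G|^2-(2+t)|A|^2\ge0$.

*Step 3.* The commutation relation gives

$$(\nabla\delta U)_{b\mathbf i}=\sum_a\delta_a\partial_aU_{b\mathbf i}+U_{b\mathbf i}+(BU)_{b\mathbf i}.$$

The first two terms are symmetric, and hence orthogonal to $w$. By Step 2,

$$\langle\delta U,\delta w\rangle=\langle BU,w\rangle\le\langle BU,U\rangle^{1/2}\|\delta w\|.$$

Together with Step 1, this proves (6). ∎

Every $U\in\mathcal H_{r+1}$ is the gradient of a unique mean-zero field $\mathcal IU\in\mathcal H_r$, and $\|\mathcal IU\|\le\|U\|$. To see this, integrate each curl-free vector field $(U_{a\mathbf i})_a$ and apply the Brascamp–Lieb inequality.

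**Lemma 10.** *The fields $\Pi_r\delta\nabla^{r+1}\psi+S$, with $\psi\in C_c^\infty$ and $S$ a constant symmetric tensor, are dense in $\mathcal H_r$.*

*Proof.* Let $T\in\mathcal H_r$ be orthogonal to all of them. Put $F=\mathcal I^rT$ and $m=r+1$. Then $\nabla^rF=T$, and $\nabla^iF\in L^2(\mu)$ for $i\le r$. Orthogonality says that $\delta^m\nabla^mF=0$ in distributions. This equation is elliptic with smooth coefficients. Hence $F$ is smooth, and $\langle\nabla^mF,\nabla^m\psi\rangle=0$ for all $\psi\in C_c^\infty$.

Take $\psi=\chi_R^{2m}F$, where $\chi_R=\chi(\cdot/R)$, $R\ge1$, and $\chi\in C_c^\infty$ takes values in $[0,1]$ and equals one near the origin. By the product rule,

$$|\nabla^m\psi-\chi_R^{2m}\nabla^mF|\le\frac CR\,\chi_R^m\sum_{i<m}|\nabla^iF|.$$

It follows that $\|\chi_R^m\nabla^mF\|=O(1/R)$. Thus $\nabla T=0$. Since $T$ is also orthogonal to the constants, $T=0$. ∎

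*Proof of Theorem 2.* Let $J:\mathcal H_r\to\mathcal H_{r+1}$ be the adjoint of $\mathcal I$. The range of $\mathcal I$ consists of mean-zero fields, so

$$\|JT\|^2\le\|T-ET\|^2=\|T\|^2-|ET|^2. \tag{7}$$

We first identify the means of the iterates of $J$. Write $e^{\theta\cdot z}/M(\theta)=\sum_ja_j(z)\cdot\theta^{\otimes j}$, where the $a_j$ are the symmetric Appell tensors. The $i$th derivative of the left side in $z$ has expectation $\theta^{\otimes i}$. For a constant symmetric tensor $S$ of order $j$, the polynomial $P=S\cdot a_j$ therefore satisfies $E\nabla^iP=0$ for $i<j$ and $\nabla^jP=S$. That is, $P=\mathcal I^jS$. Taking adjoints gives

$$EJ^ju=E[u\,a_j]=c_j(u). \tag{8}$$

Summing (7) along the sequence $u,Ju,J^2u,\dots$ proves (2).

For $T\in\mathcal H_r$, define $K_k(T)=\sum_{j=1}^k\frac{k!}{(k-j)!}|EJ^jT|^2$. By (8), this agrees with the earlier definition when $r=0$. We prove by induction on $k$, simultaneously for all $r$, that

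$$(k+1)\|JT\|^2\le\|T-ET\|^2+K_k(T). \tag{9}$$

The case $k=0$ is (7). Let $k\ge1$. Both sides of (9) are continuous in $T$. By Lemma 10 we may take $T=\Pi_r\delta U+S$, with $U=\nabla^{r+1}\psi$ and $S$ constant. For every $U'\in\mathcal H_{r+1}$,

$$\langle JT,U'\rangle=\langle\delta U,\mathcal IU'\rangle=\langle U,U'\rangle,$$

so $JT=U$. Also $T-ET=\Pi_r\delta U$, and Lemma 9 gives

$$\|T-ET\|^2\ge\|\nabla U\|^2+\|U\|^2. \tag{10}$$

Since $\mathcal I\nabla U=U-EU$, we have $\langle JU,\nabla U\rangle=\|U-EU\|^2$. Expand $\|\nabla U-kJU\|^2\ge0$ and apply the induction hypothesis to $U$:

$$\begin{aligned}\|\nabla U\|^2&\ge2k\|U-EU\|^2-k^2\|JU\|^2\\&\ge k\|U\|^2-k\{|EU|^2+K_{k-1}(U)\}=k\|U\|^2-K_k(T).\end{aligned}$$

Combining this with (10) proves (9). Since $\operatorname{Cov}_\mu(u,F)=\langle Ju,\nabla F\rangle$, inequality (1) follows from (9) with $T=u$.

For general $V$, let $\mu_t$ be the law of $(Z+\sqrt tG)/\sqrt{1+t}$. It satisfies Assumption 2 with a smooth potential. As $t\to0$, it converges to $\mu$ in total variation, and its moments of every order stay bounded. For bounded Borel $u$ and Lipschitz $F$, all terms of (1) and all partial sums in (2) therefore converge. Bounded functions are dense in $L^2(\mu)$ and each $c_j$ is continuous on $L^2(\mu)$, which gives the general case. ∎

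### A.3 Proof of Lemma 3

*Proof.* Give $\mathcal S_k$ the Euclidean norm $|F|^2=\sum_{j\le k}|F_j|^2$, where the $F_j$ are the symmetric tensor coefficients. For a random element $F$, define the seminorm

$$[F]=\sup_{|T|\le1}\big(E\langle T,F\rangle^2\big)^{1/2}.$$

If $F$ and $G$ are independent, then

$$[FG]\le\sqrt{k+1}\,[F]\,[G]. \tag{11}$$

Indeed, $\langle T,FG\rangle=\sum_{i+j\le k}\langle T_{i+j},F_i\otimes G_j\rangle$ is a linear functional of $F\otimes G$ with squared norm at most $(k+1)|T|^2$. The second-moment operator of $F\otimes G$ is the tensor product of those of $F$ and $G$.

Let $A(z)=e^{\theta\cdot z}/M\in\mathcal S_k$. By (2), $|E[v(Z)\langle T,A(Z)\rangle]|\le|T|\,\|v\|_{L^2(\mu)}$ for every $v$. Hence $[A(Z)]\le1$.

Put $c=E[\xi A(Z)]$ and $B_l=\widehat M_l/M-1$. The coefficients of $c$ are $c_j(f-g)$. The $B_l$ are independent, have mean zero and have no constant term. Since $|\xi|\le2$,

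$$|c|\le2,\qquad[\widehat N/M]\le2,\qquad[\widehat N/M-c]\le\frac2{\sqrt b},\qquad[B_l]\le\frac1{\sqrt b}. \tag{12}$$

From $1-\widehat M_l=(1-M)-MB_l$ we obtain

$$e_j(1-\widehat M_1,\dots,1-\widehat M_k)=\sum_{i=0}^j\binom ji(1-M)^{j-i}(-M)^ie_i(B_1,\dots,B_k).$$

Sum over $j\le k$. For fixed $i$, the summand has no terms of degree below $j$, so the sum may be extended to all $j\ge i$ without changing it in $\mathcal S_k$. As $\sum_{j\ge i}\binom ji(1-M)^{j-i}=M^{-i-1}$,

$$\widehat c=\frac{\widehat N}{M}\sum_{i=0}^k(-1)^ie_i(B_1,\dots,B_k).$$

By independence, $E\widehat c=c$. Thus $\widehat K_k$ is unbiased.

Admissibility gives $b\ge4(k+1)$ and $b\ge n/(4k+4)$. By (11) and (12),

$$[\widehat c-c]\le\frac2{\sqrt b}+2\sum_{i\ge1}\Big(\frac{k+1}{b}\Big)^{i/2}\le6\sqrt{\frac{k+1}{b}}\le\nu:=\frac{12(k+1)}{\sqrt n}.$$

Write $\widehat K_k=\langle\widehat c,\Lambda\widehat c\,'\rangle$, where the diagonal operator $\Lambda$ has norm at most $k!$. Since $E|\widehat c\,'-c|^2\le D_k\nu^2$,

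$$\operatorname{Var}\widehat K_k=2E\langle\Lambda c,\widehat c-c\rangle^2+E\langle\widehat c-c,\Lambda(\widehat c\,'-c)\rangle^2\le(k!)^2(8\nu^2+D_k\nu^4).$$

The standard deviation of $\widehat K_k$ is therefore at most $34(k+1)!/\sqrt n+144(k+2)!\sqrt{D_k}/n$.

Each sample variance in $\widehat\Delta_k$ is a U-statistic of order two with kernel in $[0,2]$, so its standard deviation is at most $\sqrt{2/n}$. The last term of $\widehat\Delta_k$ has standard deviation at most $2(1+\beta)/\sqrt n$. These four bounds add up to at most $s_k$. ∎

### A.4 Proofs of Theorems 4 and 5

Put $u=f-g$ and $\beta_k=\beta/(k+1)$. We have $\operatorname{Var}W=\sigma^2+\operatorname{Var}f$ and $E(W-h)^2=\sigma_1^2+\epsilon_1^2$. By Lemma 3,

$$E\widehat\Delta_k=\sigma^2+\operatorname{Var}f-\operatorname{Var}g-K_k(u)-(1+\beta_k)(\sigma_1^2+\epsilon_1^2). \tag{13}$$

*Proof of Theorem 4.* By (1), the inequality $2\sqrt{xy}\le x+y$ and Lemma 1,

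$$\operatorname{Var}f-\operatorname{Var}g=2\operatorname{Cov}(u,f)-\operatorname{Var}u\le K_k(u)+\frac{E|\nabla f|^2}{k+1}\le K_k(u)+\beta_k\sigma^2 .$$

Hence $E\widehat\Delta_k\le(1+\beta_k)(\sigma^2-\sigma_1^2)$, which is zero under $H_0$. By Lemma 3 and Chebyshev's inequality, order $k$ causes a rejection with probability at most $\alpha_k$. Finally, $\sum_{k\ge0}\alpha_k=\alpha$. ∎

*Proof of Theorem 5.* The standard deviations of $f$ and $g$ are at most one and differ by at most $\epsilon_0$. Thus $\operatorname{Var}f-\operatorname{Var}g\ge-2\epsilon_0$. By (2), $K_k(u)\le k!\,\epsilon_0^2$. Moreover,

$$\sigma^2-(1+\beta_k)\sigma_1^2=(1+\beta_k)\,\sigma^2(R_\phi-r_{k+1})\ge\Gamma .$$

By (3) and (13), $E\widehat\Delta_k\ge\Gamma/2\ge s_k/\sqrt{\alpha_k}+s_k/\sqrt{\alpha'}$. Chebyshev's inequality gives the power bound. The last assertion follows from $D_k\le(d+1)^k$ and $\Gamma\le1$. ∎

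### A.5 Proof of Theorem 6

As in [2], we hide a common cause of $X$ and $Y$ inside $Z$. Here it must be a Lipschitz function of $Z$ with the best possible constant.

*Proof.* Constants depend only on $q$ and $\eta$. By enlarging $C$ we may assume that $d$ is large. Put

$$\rho_1^2=(1-\eta/2)r_k,\qquad\rho_2=\rho/\rho_1,\qquad L^2=\frac{k}{1-\eta/2}.$$

Then $|\rho_2|<1$. For $F:\mathbb R^d\to\mathbb R^q$, let $Q_F$ be the law of

$$Z\sim N(0,I_d),\qquad X=\rho_1F(Z)+\sqrt{1-\rho_1^2}\,N_1,\qquad Y=\rho_2F(Z)+\sqrt{1-\rho_2^2}\,N_2, \tag{14}$$

where $N_1,N_2$ are standard Gaussian vectors, independent of each other and of $Z$. This law satisfies $H_0$ and Assumption 2. The integral in Assumption 1 is at most $\rho_1^2|F(z)-F(z')|^2/\{4(1-\rho_1^2)\}$. Since $\rho_1^2L^2=kr_k=\beta(1-r_k)\le\beta(1-\rho_1^2)$, Assumption 1 holds whenever $F$ is $L$-Lipschitz.

Let $\Xi_1,\dots,\Xi_q$ be independent tensors of order $k$ with i.i.d. $N(0,1)$ entries. Define $G=(G_1,\dots,G_q)$ by

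$$G_l(z)=\langle\Xi_l,\omega^{\otimes k}\rangle,\qquad\omega=z/|z|.$$

Each $G_l$ is a centered Gaussian field with covariance $(\omega\cdot\omega')^k$.

*Step 1: $G$ agrees with an $L$-Lipschitz map outside a small set.* Put $L_0=(L+\sqrt k)/2$ and

$$\mathcal A=\{z:\ |z|\ge\sqrt d/2,\ \ |G(z)|\le d^{1/4},\ \ \|\nabla G(z)\|_{\rm op}\le L_0\}.$$

For fixed $z$, $G(z)\sim N(0,I_q)$, and the vectors $\nabla G_l(z)$ are independent with law $N(0,k|z|^{-2}(I-\omega\omega^{\top}))$. Gaussian concentration, applied to $|Z|$, to $|G(Z)|$ and to the operator norm, gives $P(Z\notin\mathcal A)\le Ce^{-c\sqrt d}$. This probability is over both $\Xi$ and $Z$.

Let $\mathcal E$ be the event that $|\langle\Xi_l,v_1\otimes\dots\otimes v_k\rangle|\le C\sqrt{dk\log(k+1)}$ for all $l$ and all unit vectors $v_1,\dots,v_k$. A union bound over $k$-tuples from a $1/(2k)$-net of the sphere gives $P(\mathcal E^c)\le Ce^{-d}$. The first two directional derivatives of $\omega$ are $O(|z|^{-1})$ and $O(|z|^{-2})$. On $\mathcal E$, the second directional derivatives of $G$ on $\{|z|\ge\sqrt d/4\}$ are therefore at most $Ck^2\sqrt{k\log(k+1)/d}$.

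Assume $\mathcal E$ and let $z,z'\in\mathcal A$. If $|z-z'|\ge2d^{1/4}$, then $|G(z)-G(z')|\le|z-z'|\le L|z-z'|$. Otherwise the segment from $z$ to $z'$ stays in $\{|\cdot|\ge\sqrt d/4\}$, and Taylor's formula gives

$$|G(z)-G(z')|\le\Big(L_0+Ck^2\sqrt{k\log(k+1)}\,d^{-1/4}\Big)|z-z'|\le L|z-z'|.$$

The last inequality uses $k\le d^{1/10}$ and $L-L_0\ge c\sqrt k$. By Kirszbraun's theorem, the restriction of $G$ to $\mathcal A$ extends to an $L$-Lipschitz map $F$ on $\mathbb R^d$.

For each $\Xi\in\mathcal E$, a valid test thus rejects under $Q_G^{\otimes n}$ with probability at most $\alpha+nP(Z\notin\mathcal A\mid\Xi)$. Under the mixture $E_\Xi Q_G^{\otimes n}$, it rejects with probability at most $\alpha+Cne^{-c\sqrt d}$.

*Step 2: the mixture is close to the alternative.* Given $Z_1,\dots,Z_n$, the $q$ vectors $(G_l(Z_i))_{i\le n}$ are independent with law $N(0,\Sigma)$, where $\Sigma_{ij}=(\omega_i\cdot\omega_j)^k$. Replacing $\Sigma$ by $I_n$ turns the mixture into $P_{\rho,q}^{\otimes n}$. Moreover,

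$$d_{TV}\{N(0,\Sigma)^{\otimes q},N(0,I_n)^{\otimes q}\}\le2\sqrt q\,|\Sigma-I_n|.$$

This is trivial if $|\Sigma-I_n|>1/2$. Otherwise the Kullback–Leibler divergence is at most $q|\Sigma-I_n|^2/2$, and Pinsker's inequality applies. The diagonal entries of $\Sigma$ equal one, so

$$E|\Sigma-I_n|^2=n(n-1)\,\frac{1\cdot3\cdots(2k-1)}{d(d+2)\cdots(d+2k-2)}\le n^2(k/d)^k .$$

Finally, $e^{-c\sqrt d}\le C(k/d)^{k/2}$ for $k\le d^{1/10}$. Combining the two steps proves the theorem. ∎

### A.6 Proof of Theorem 7

*Proof.* In regime (a), take $k=\lfloor2\gamma_0\rfloor$ in Theorem 5. Then $r_{k+1}=r^*$, $\Gamma$ is bounded away from zero, and $d^{k/2}/n\to0$. For each fixed $\alpha'$, the conditions of Theorem 5 hold with probability tending to one over the training sample. For the converse, apply Theorem 6 to all $2n$ observations with $k=\lceil2\gamma_0\rceil$.

In regime (b), take $k=\lfloor(2-\eta/2)\gamma\rfloor$. Then $r_{k+1}\le(1+\eta/2)r^*$, so $\Gamma\ge c/\gamma=n^{-o(1)}$. Since $\log\gamma=o(\log d)$, we have $(k+2)!=n^{o(1)}$ and $\sqrt{D_k}\le n^{1-\eta/4+o(1)}$. Thus $k$ is eventually admissible, and (3) holds with probability tending to one. For the converse, take $k=\lceil(2+\eta)\gamma\rceil$. Eventually $k\le d^{1/10}$ and $\rho^2\le(1-\eta/2)r_k$. Theorem 6 applies, and $n(k/d)^{k/2}=n^{-\eta/2+o(1)}\to0$.

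In the last assertion, the lower bound is Theorem 6. For the upper bound, use (4) to choose $t$ with $R_{\phi_t}>r_{k+1}$. Apply Theorems 4 and 5 with $g=0$ and $h$ equal to the function $f_1$ of $P_{\rho,q}$. Then $\epsilon_0=\epsilon_1=0$, and $\Gamma>0$ does not depend on $d$. ∎

### A.7 Proof of Proposition 8

*Proof.* We use a collision argument as in [4]. Choose $\rho_1\in(|\rho|,1)$, and put $\rho_2=\rho/\rho_1$ and $L^2=\beta(1-\rho_1^2)/\rho_1^2$. Draw independent centers $\zeta_j\sim N(0,I_d/2)$ and labels $t_j\sim N(0,1)$ for $j\le N$. Generate an observation by drawing $j$ uniformly, drawing $Z\sim N(\zeta_j,I_d/2)$, and defining $X,Y$ as in (14) with $t_j$ in place of $F(Z)$. The $n$ indices are distinct except with probability at most $n^2/N$. Given that they are distinct, the sample averaged over centers and labels has law exactly $P_{\rho,1}^{\otimes n}$.

Let

$$\mathcal A_j=\{z:\ z\cdot\zeta_j\ge0.4d,\ \ z\cdot\zeta_i\le0.1d\ \text{for all }i\ne j\}.$$

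By Bernstein's inequality, an observation with index $j$ falls outside $\mathcal A_j$ with probability at most $CNe^{-c'd}$. Except on an event of probability at most $CNe^{-c'd}$, we also have $|\zeta_j|\le\sqrt d$ and $|t_j|\le0.15L\sqrt d$ for all $j$. In that case the sets $\mathcal A_j$ are at mutual distance at least $0.3\sqrt d$. The function equal to $t_j$ on $\mathcal A_j$ then extends to an $L$-Lipschitz function $F$. Using $F(Z)$ in place of $t_j$ gives a null law of the stated form.

The power is therefore at most $\alpha+n^2/N+CnNe^{-c'd}$. Taking $N=\lceil e^{c'd/2}\rceil$ completes the proof. ∎
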